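\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb, cite, enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ball}{\mathbf{B}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\LARGE \bf Safe Stabilization of Time-Delay Systems by Static Feedback with Memory: An Exact Condition and Noise Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonlinear time-delay systems, with dynamics Lipschitz on bounded sets, that must be stabilized while avoiding an unsafe set. We replace the single control Lyapunov-barrier-Razumikhin function by a family of functionals, and select among them by a rule that uses only recent measurements. The controller is discontinuous but static: it has no clock and no logic variable, and its window exceeds the delay by an arbitrarily small $\delta>0$. It tolerates continuous measurement noise of arbitrary variation, up to $\delta$ times a state-dependent margin. Under local asymptotic controllability with bounded inputs, which is also necessary, such a family exists on the entire set of histories that can be steered safely to the origin. For Razumikhin-type families the controller has a closed form. Finally, with bounded inputs and a fixed deadline, no controller with a short window $h$ can steer around a bounded obstacle under noise larger than $O(h)$. For delay-free plants the order of our margin is therefore optimal.
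\end{abstract}

\section{Introduction}
\label{sec-intro}

A safety-critical controller has to bring the state to an equilibrium without crossing a forbidden region. One approach encodes both tasks in a smooth control Lyapunov-barrier function \cite{Romdlony} and applies Sontag's formula \cite{Sontag89}. Converse results for such certificates appear in \cite{Mestres, Quartz}, but a bounded obstacle is a topological obstruction to this design \cite{Braun}. A nonsmooth certificate on the maximal domain was recently obtained for delay-free systems under a compatibility assumption \cite{Meng}.

Discontinuous feedback removes the obstruction \cite{CLSS, ClarkeStern, Priuli}, at the price of sensitivity to measurement errors. Patchy feedback tolerates errors of small total variation \cite{Ancona}, whereas a memoryless feedback that tolerates general small errors forces a smooth control Lyapunov function to exist \cite{Ledyaev}. The usual remedies add a clock \cite{Sontag99} or a logic variable \cite{Prieur, GoebelTeel}.

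For time-delay systems, Ren \cite{Ren} introduced the control Lyapunov-barrier-Razumikhin function (CLBRF). The main result there, Theorem 3, asserts that a CLBRF and a small control property make Sontag's formula safe and stabilizing. Further sufficient conditions use sliding surfaces \cite{RJD} or barrier functionals \cite{Kiss}. Without state constraints, stabilizability by locally Lipschitz feedback is characterized in \cite{KJ}, and sample-and-hold stabilization is derived from a given steepest descent feedback in \cite{Pepe}. These results do not decide which time-delay systems can be stabilized around an obstacle. Moreover, \cite[Theorem 3]{Ren} needs a correction, as we show in Section \ref{subsec-raz}.

In this paper we give an exact condition for systems whose dynamics are Lipschitz on bounded sets. As in \cite{Ren}, the controller is a static functional of the recent past. We allow it to be discontinuous and to look back $\delta$ time units beyond the delay. First, we introduce control Lyapunov-barrier families and a selection rule for them. The rule loses an arbitrarily small part of the certified decay rate and tolerates noise of order $\delta$ (Theorem \ref{thm-1}). For control-affine systems it turns a minimum of Razumikhin functions into a closed-form controller (Theorem \ref{thm-2}). Second, we prove that such a family exists exactly when the origin is locally asymptotically controllable with bounded inputs and each initial history can be steered to it safely (Theorem \ref{thm-3}). Finally, for bounded inputs, a bounded obstacle and a fixed deadline, we bound the noise margin of every controller with a short window by a multiple of the window length (Theorem \ref{thm-4}). The two bounds have the same order for delay-free plants. To our knowledge, the robust static controller and this two-sided bound are new even without delay.

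Several ingredients come from earlier work. Families of Lyapunov functions separated by a gap come from patchy and synergistic hybrid control \cite{GPT, MST}, and ordered patches with hysteresis from \cite{Ancona, Prieur}. Building a Lipschitz certificate from value functions on successive scales follows the idea of \cite{Rifford}. The proof of Theorem \ref{thm-4} resembles the indistinguishability arguments of distributed computing \cite{HS}.

Section \ref{sec-prelim} fixes the setting, and Section \ref{sec-main} states the results. Section \ref{sec-examples} gives two examples, and Section \ref{sec-conclusion} concludes. The Appendix contains the proofs.

\section{Preliminaries}
\label{sec-prelim}

The Euclidean norm is $|\cdot|$, and $r^{+}:=\max\{r,0\}$. For a fixed $\Delta\geq0$, $\C$ is the space of continuous maps $[-\Delta,0]\to\R^{n}$ with the maximum norm $\|\cdot\|$, and $x_{t}(\theta):=x(t+\theta)$. For $A\subset\R^{n}$, $\C(A)$ is the set of $\phi\in\C$ with values in $A$. The modulus of continuity of $\phi$ is $\omega_{\phi}$. Open balls are written $\Ball(\psi,r)$. The classes $\mathcal{K}_{\infty}$ and $\mathcal{KL}$ have their usual meaning.

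Given $\phi\in\C$ and $v\in\R^{n}$, let $\phi^{v}$ extend $\phi$ by $\phi^{v}(t)=\phi(0)+tv$ for $t>0$. Driver's derivative of a locally Lipschitz functional $W$ is
\[
D^{+}W(\phi;v):=\limsup_{t\downarrow0}\,(W(\phi^{v}_{t})-W(\phi))/t.
\]
It is Lipschitz in $v$, with the local Lipschitz constant of $W$. It equals the upper right derivative of $t\mapsto W(x_{t})$ whenever $x_{t}=\phi$ and $x$ has right derivative $v$ at $t$.

\subsection{Time-Delay Control Systems}

We study the system
\begin{equation}
\label{eq-sys}
\dot{x}(t)=F(x_{t},u(t)),\qquad x_{0}=\xi\in\C.
\end{equation}
Throughout, $F:\C\times\R^{m}\to\R^{n}$ is Lipschitz on bounded sets and $F(0,0)=0$. Inputs are measurable and locally bounded, with values in an arbitrary set $\mathbb{U}\subset\R^{m}$ containing $0$. Solutions exist locally, are unique, and can be continued while bounded \cite{Hale}. The unsafe set $\mathbb{D}\subset\R^{n}$ is open, and the safe set $\mathbb{S}:=\R^{n}\setminus\overline{\mathbb{D}}$ contains the origin. A solution is \emph{safe} if $x(t)\in\mathbb{S}$ for all $t\geq-\Delta$.

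\begin{definition}
\label{def-1}
The \emph{region of safe controllability} $\mathcal{R}$ is the set of $\xi\in\C$ for which some input gives a safe solution with $x(t)\to0$. The system is \emph{locally asymptotically controllable (LAC)} with bound $N\geq0$ if for every $\varepsilon>0$ there is $r>0$ such that each $\xi$ with $\|\xi\|\leq r$ admits an input with $|u(t)|\leq N+\varepsilon$, $\|x_{t}\|\leq\varepsilon$ for all $t\geq0$, and $x(t)\to0$.
\end{definition}

A \emph{controller with window $h$} is a Borel map $\Phi$ from the continuous functions $[-h,0]\to\R^{n}$ to $\mathbb{U}$. With continuous measurement noise $e$ and a continuous disturbance $d$, the closed loop is
\begin{equation}
\label{eq-cl}
\begin{aligned}
\dot{x}(t)&=F(x_{t},u(t))+d(t),\qquad y=x+e,\\
u(t)&=\Phi\big(y(t+\cdot)|_{[-h,0]}\big).
\end{aligned}
\end{equation}
If $h>\Delta$, the initial history is extended continuously, in an arbitrary way, to $[-h,0]$. Solutions are understood in the Carath\'eodory sense, with $u$ locally bounded.

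\begin{definition}
\label{def-2}
Let $\mathcal{A}\subset\C$ be a neighborhood of $0$. A controller that is bounded near zero \emph{safely stabilizes} \eqref{eq-sys} on $\mathcal{A}$ if, for $e=d=0$, the origin is Lyapunov stable and each $\xi\in\mathcal{A}$, with any extension, yields a unique solution on $[0,\infty)$, which is safe and tends to zero.
\end{definition}

\section{Main Results}
\label{sec-main}

We first design a controller from a family of functionals and specialize it to Razumikhin functions. We then show that such families are necessary, and finally bound the noise that any controller can tolerate.

\subsection{Control Lyapunov-Barrier Families}

Let $\X\subset\C(\mathbb{S})$ be open with $0\in\X$, and put $\Omega:=\X\setminus\{0\}$. Consider finitely or countably many triples $(G_{j},W_{j},\kappa_{j})$, $j=1,2,\ldots$, where the open sets $G_{j}\subset\Omega$ cover $\Omega$, and $W_{j}:G_{j}\to(0,\infty)$ and $\kappa_{j}:G_{j}\to\mathbb{U}$ are locally Lipschitz. Set
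\[
W(\phi):=\inf\{W_{j}(\phi):\phi\in G_{j}\},\qquad W(0):=0.
\]
We compare values through $\ell(r):=r+\ln r$, which detects both additive and multiplicative gaps.

\begin{definition}
\label{def-3}
The triples form a \emph{control Lyapunov-barrier family} on $\X$ with rate $\lambda>0$ if the following hold.
\begin{enumerate}[(i)]
\item $W$ is continuous on $\X$, its sublevel sets are closed in $\C$, and $W(\phi)\geq\alpha(\|\phi\|)$ for some $\alpha\in\mathcal{K}_{\infty}$.
\item Each point of $\Omega$ has a neighborhood and an integer $J$ such that, on this neighborhood, the infimum is attained by an index $j\leq J$.
\item For each $j$ there is $b_{j}>0$ such that the set
\[
B_{j}:=\{\phi\in G_{j}:\ell(W_{j}(\phi))-\ell(W(\phi))\leq b_{j}\}
\]
is relatively closed in $\Omega$.
\item There is a nondecreasing function $\sigma$ such that, for all $j$ and $\phi\in G_{j}$, we have $|\kappa_{j}(\phi)|\leq\sigma(W(\phi))$ and
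\[
D^{+}W_{j}(\phi;F(\phi,\kappa_{j}(\phi)))\leq-\lambda W_{j}(\phi).
\]
\end{enumerate}
\end{definition}

Item (iii) says that a member ceases to be nearly minimal before its domain ends. Fix $\varepsilon\in(0,\lambda)$. Decreasing $b_{j}$ preserves (iii), so we take an infinite sequence $b_{1}>b_{2}>\cdots>0$ with $\sum_{j}b_{j}\leq\varepsilon/4$. For $\delta\in(0,1]$, let $s_{j}:=\delta b_{j}$ and
\[
\Gamma_{j}:=\min\{\ell(W_{j})-\ell(W),\,s_{j}\}\ \text{ on }G_{j},
\]
with $\Gamma_{j}:=s_{j}$ elsewhere in $\C$. By (iii), $\Gamma_{j}$ is continuous on $\Omega$. We call $j$ \emph{eligible} at time $t$ if there is a \emph{witness} $t^{*}\in(t-\delta,t]$ with
\begin{equation}
\label{eq-elig}
\Gamma_{j}(y_{t^{*}})=0,\qquad \Gamma_{j}(y_{t'})<s_{j}\ \ \forall t'\in[t^{*},t].
\end{equation}
Thus $W_{j}$ was recently minimal and has stayed nearly minimal since. If $y_{t}\in\Omega$, some index is eligible, and we set
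\begin{equation}
\label{eq-ctrl}
u(t)=\kappa_{j(t)}(y_{t}),\quad j(t):=\text{least eligible index}.
\end{equation}
Otherwise $u(t)=0$. This is a controller with window $\Delta+\delta$. It is Borel because each eligibility set is the projection of an $F_{\sigma}$ set along a compact interval.

\begin{theorem}
\label{thm-1}
Let \eqref{eq-sys} admit a control Lyapunov-barrier family on $\X$ with rate $\lambda$, and let $\varepsilon\in(0,\lambda)$. There is a continuous $\rho:\C\to[0,\infty)$, positive on $\Omega$, such that for every $\delta\in(0,1]$ the controller \eqref{eq-ctrl} has the following properties.
\begin{enumerate}[(a)]
\item It safely stabilizes \eqref{eq-sys} on $\X$. For $e=d=0$ it switches finitely often on each compact interval where $x_{t}\neq0$.
\item Every solution of \eqref{eq-cl} with $\xi\in\X$, $\|e_{t}\|\leq\delta\rho(x_{t})$ and $|d(t)|\leq\rho(x_{t})$ stays in $\X$ and satisfies
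\begin{equation}
\label{eq-decay}
W(x_{t})\leq e^{\varepsilon}e^{-(\lambda-\varepsilon)t}W(\xi).
\end{equation}
\item For each compact $\mathcal{Q}\subset\X$ and $a>0$ there is $c>0$, independent of $\delta$, such that every solution with $\xi\in\mathcal{Q}$, $|e(t)|\leq c\delta$ and $|d(t)|\leq c$ stays in $\X$ and satisfies
\begin{equation}
\label{eq-pract}
W(x_{t})\leq e^{\varepsilon}\max\{e^{-(\lambda-\varepsilon)t}W(\xi),\,a\}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app-1}. Noisy solutions exist and are unique as long as $y_{t}\in\Omega$. In (c), they exist and are unique for all $t\geq0$ if one adds a \emph{dead zone}. This is an extra index $0$ with $\kappa_{0}=0$, $s_{0}=a/4$, $\Gamma_{0}=\min\{(W-a/4)^{+},s_{0}\}$ on $\X$, and $\Gamma_{0}=s_{0}$ elsewhere. The bound \eqref{eq-pract} is unchanged.

\subsection{Piecewise Razumikhin-type Functions}
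\label{subsec-raz}

The CLBRF of \cite{Ren} need not be minimal at the origin, and \cite[Theorem 3]{Ren} fails as stated. Consider $\dot{x}=x(x-1+u)$ with $W(x)=(x-1)^{2}-4$ and $\mathbb{D}=\{W>0\}$. Here $L_{g}W$ vanishes only at $x\in\{0,1\}$, where $L_{f}W=0<-W$. Hence $W$ is a CLBRF with $\gamma=1$ and $\eta=0$, and $u=0$ verifies the small control property. Yet $x\equiv1$ is a closed-loop solution. The next definition corrects this and admits nonsmooth functions.

Let $F(\phi,u)=f(\phi)+g(\phi)u$ and $\mathbb{U}=\R^{m}$. Let $O_{1},\ldots,O_{p}$ be open sets whose union $\mathbb{S}_{0}\subset\mathbb{S}$ contains $0$. Let $w_{j}:O_{j}\to[0,\infty)$ have locally Lipschitz gradients, and put $w(x):=\min\{w_{j}(x):x\in O_{j}\}$. We write $L_{f}w_{j}(\phi):=\nabla w_{j}(\phi(0))^{\top}f(\phi)$, and likewise for $g$.

\begin{definition}
\label{def-4}
The function $w$ is a \emph{piecewise CLBRF} if the following hold.
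\begin{enumerate}[(i)]
\item $w$ is continuous and positive definite on $\mathbb{S}_{0}$, with compact sublevel sets.
\item For some $b>0$, each set $\{x\in O_{j}:w_{j}(x)\leq w(x)+b\}$ is relatively closed in $\mathbb{S}_{0}$.
\item There are $\gamma>\eta\geq0$, $\mu\geq0$ and a nondecreasing function $\sigma_{0}$ with the following property. For every $j$ and nonzero $\phi\in\C(\mathbb{S}_{0})$ with $\phi(0)\in O_{j}$, some $u$ with $|u|\leq\sigma_{0}(\|w\circ\phi\|)$ satisfies $\mathfrak{a}_{j}(\phi)+L_{g}w_{j}(\phi)u<0$, where
\begin{align*}
\mathfrak{a}_{j}(\phi):={}&L_{f}w_{j}(\phi)+\gamma w_{j}(\phi(0))\\
&-\eta\max_{\theta\in[-\Delta,0]}e^{\mu\theta}w(\phi(\theta)).
\end{align*}
\end{enumerate}
\end{definition}

Let $\lambda^{*}>0$ solve $\lambda^{*}+\eta e^{(\lambda^{*}-\mu)^{+}\Delta}=\gamma$; this is the rate in Halanay's inequality \cite{Halanay}. Put $\M(\phi):=\max_{\theta}e^{\lambda^{*}\theta}w(\phi(\theta))$ and $\mathfrak{b}_{j}:=(L_{g}w_{j})^{\top}$. Let $G_{j}$ consist of the nonzero $\phi\in\C(\mathbb{S}_{0})$ with $\phi(0)\in O_{j}$ and $w_{j}(\phi(0))<w(\phi(0))+b$. For $c_{0}>0$, define
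\begin{align}
\label{eq-Wj}
W_{j}(\phi)&:=\max\{\M(\phi),w_{j}(\phi(0))\}+c_{0}w_{j}(\phi(0)),\\
\label{eq-sontag}
\kappa_{j}&:=-\frac{\mathfrak{a}_{j}+\sqrt{\mathfrak{a}_{j}^{2}+|\mathfrak{b}_{j}|^{4}}}{|\mathfrak{b}_{j}|^{2}}\,\mathfrak{b}_{j},
\end{align}
with $\kappa_{j}:=0$ where $\mathfrak{b}_{j}=0$.

\begin{theorem}
\label{thm-2}
Let $w$ be a piecewise CLBRF and $\varepsilon\in(0,\lambda^{*}/2)$. For small $c_{0}$, \eqref{eq-Wj}--\eqref{eq-sontag} define a control Lyapunov-barrier family on $\C(\mathbb{S}_{0})$ with rate $\lambda^{*}-\varepsilon$. Hence Theorem \ref{thm-1} applies, and for $e=d=0$,
\begin{equation}
\label{eq-raz}
w(x(t))\leq e^{2\varepsilon}e^{-(\lambda^{*}-2\varepsilon)t}\|w\circ\xi\|.
\end{equation}
If $\sigma_{0}(r)\to0$ as $r\to0$, the controller is continuous at the origin.
\end{theorem}

The proof is in Appendix \ref{app-2}. For $p=1$, the controller \eqref{eq-ctrl} is that of \cite{Ren} with unit gain. With $p=2$ it can already handle a bounded obstacle; see Section \ref{sec-examples}.

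\subsection{An Exact Condition for Safe Stabilization}

We now show that Definition \ref{def-3} is not conservative. To include the semi-global estimate sought in \cite{Ren}, call $\mathcal{E}\subset\C$ \emph{uniformly steerable} if for all $R,r>0$ there is $K$ with the following property. Every $\xi\in\mathcal{E}$ with $\|\xi\|\leq R$ can be steered to $\|x_{T}\|\leq r$ for some $T\leq K$, with $|u|\leq K$, and with $|x(t)|\leq K$ and $\dist(x(t),\mathbb{D})\geq1/K$ on $[-\Delta,T]$.

\begin{theorem}
\label{thm-3}
For the system \eqref{eq-sys} and a neighborhood $\mathcal{A}\subset\C$ of $0$, the following are equivalent.
\begin{enumerate}[(a)]
\item The system is LAC with some bound, and $\mathcal{A}\subset\mathcal{R}$.
\item There is a control Lyapunov-barrier family on an open set containing $\mathcal{A}$.
\item Some controller safely stabilizes \eqref{eq-sys} on $\mathcal{A}$.
\end{enumerate}
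In that case $\mathcal{R}$ is open, and the family can be chosen on $\X=\mathcal{R}$ with constant $\kappa_{j}$, so that the controller \eqref{eq-ctrl} has two further properties. It is continuous at the origin if LAC holds with $N=0$. For every uniformly steerable $\mathcal{E}$ there is $\beta\in\mathcal{KL}$ with $\|x_{t}\|\leq\beta(\|\xi\|,t)$ for all $\xi\in\mathcal{E}$, when $e=d=0$.
\end{theorem}

The proof is in Appendix \ref{app-3}. No control strategy of any kind converges safely from outside $\mathcal{R}$. Under LAC, the static controller \eqref{eq-ctrl} therefore attains the largest possible region, with the robustness of Theorem \ref{thm-1}. No regularity of $\partial\mathbb{D}$, convexity of $\mathbb{U}$ or compatibility condition is needed.

\subsection{Memory and the Noise Margin}

Suppose that $\Ball(o,r_{o})\subset\mathbb{D}$ and that a sphere $\Sigma$ centered at $o$ lies in $\mathbb{S}$. Such a sphere exists whenever $\mathbb{D}$ is bounded and nonempty. We identify points of $\Sigma$ with constant histories. No safely stabilizing controller on a set containing $\Sigma$ has solutions that depend continuously on the initial data. Indeed, stability and compactness would make the convergence uniform on $\Sigma$, and the solutions would contract $\Sigma$ within $\R^{n}\setminus\{o\}$. This is the obstruction of \cite{Braun}. We now quantify its effect on discontinuous controllers.

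Fix $R,T>0$. A controller \emph{tolerates noise $\nu$} if every solution of \eqref{eq-cl} with constant initial data in $\Sigma$, $d=0$ and $|e(t)|\leq\nu$ satisfies
\begin{equation}
\label{eq-task}
x(t)\in\mathbb{S},\ |x(t)|\leq R\ \text{ for }t\leq T,\quad |x(T)|\leq|o|/2.
\end{equation}
Let $\nu^{*}(h)$ be the supremum of the levels tolerated by controllers with window $h$, with $\sup\varnothing:=0$.

\begin{theorem}
\label{thm-4}
Let $o$ and $\Sigma$ be as above, and let $\mathbb{U}$ be bounded.
\begin{enumerate}[(a)]
\item For all $R,T>0$ there are $C,h_{0}>0$ such that $\nu^{*}(h)\leq Ch$ for $0\leq h\leq h_{0}$. This remains true if controllers may depend explicitly on time.
\item If $\Delta=0$, the system is LAC and $\Sigma\subset\mathcal{R}$, then for all large $R,T$ there is $c>0$ such that $\nu^{*}(h)\geq ch$ for $0<h\leq1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app-4}. In particular, the factor $\delta$ in Theorem \ref{thm-1}(c) cannot in general be replaced by one of larger order. For a fixed $\Delta>0$ we do not claim that $\delta$ is the optimal order, since (a) concerns the whole window.

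\section{Examples}
\label{sec-examples}

\emph{Example 1.} The mechanical system in \cite{Ren} is
\[
\dot{x}_{1}=x_{2},\qquad \dot{x}_{2}=-H(x_{t})-x_{1}+u,\qquad u\in\R,
\]
where the delayed friction $H$ is Lipschitz and $H(0)=0$. Its obstacle has a compact convex closure inside $(-3,-1)\times(0,2)$. Hence no locally Lipschitz controller works for all safe histories.

The input $u=H(x_{t})-2x_{2}$ shows that the system is LAC with $N=0$. The substitution $u=H(x_{t})+x_{1}+v$ gives a double integrator. By convexity, each safe point is joined to one of the lines $x_{2}=3$ and $x_{2}=-1$ by a safe vertical segment, which a large constant $v$ follows as closely as desired. On $x_{2}=-1$, coast until $x_{1}\leq-5$ and then accelerate quickly to $x_{2}=3$. On $x_{2}=3$, coast until $x_{1}\geq1$, brake, and move from rest to the origin within $x_{1}\geq0$. Thus $\mathcal{R}=\C(\mathbb{S})$.

Theorem \ref{thm-3} gives a robust static controller, continuous at the origin, that works for every safe history. Let $A\subset\mathbb{S}$ be closed in $\R^{2}$. By continuous dependence, finitely many signals $v$ bring all points of a compact subset of $A$ safely near the origin. So $\C(A)$ is uniformly steerable, and the $\mathcal{KL}$ estimate holds on it.

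\emph{Example 2.} Let $\dot{x}=f(x_{t})+u$ in $\R^{2}$, with $\mathbb{U}=\R^{2}$, $\mathbb{D}=\Ball(o,r_{o})$ and $|o|>r_{o}$. Put $z:=\ln\frac{|x-o|-r_{o}}{|o|-r_{o}}$, and let $\vartheta$ be the angle from $-o$ to $x-o$. Define
\begin{align*}
w_{1}&=z^{2}+\vartheta^{2}+((-\vartheta)^{+})^{2}, &&\vartheta\in(-\pi/2,3\pi/2),\\
w_{2}&=z^{2}+\vartheta^{2}+(\vartheta^{+})^{2}, &&\vartheta\in(-3\pi/2,\pi/2).
\end{align*}
Then $w=z^{2}+\vartheta^{2}$ with $\vartheta\in[-\pi,\pi]$, which satisfies Definition \ref{def-4}(i) on $\mathbb{S}$. The set $\{w_{1}\leq w+1\}$ equals $\{-1\leq\vartheta\leq\pi+1/(4\pi)\}$, and $w_{2}$ is symmetric, so (ii) holds. The input that imposes $(\dot{z},\dot{\vartheta})=-\frac{\gamma}{2}(z,\vartheta)$ gives $\dot{w}_{j}=-\gamma w_{j}$. It is bounded in terms of $\|w\circ\phi\|$ and tends to zero with it. So (iii) holds for all $\gamma>\eta>0$, and Theorem \ref{thm-2} gives a closed-form controller for every safe history and every delay.

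\section{Conclusion}
\label{sec-conclusion}

For a locally asymptotically controllable time-delay system, one static controller stabilizes all histories that can be steered safely to the origin, and it does so under small measurement noise. Its window exceeds the delay by an arbitrarily small amount. For delay-free plants with bounded inputs and a bounded obstacle, its noise margin has the optimal order. The general converse uses countably many members and is not an algorithm. It remains open whether the extra memory can be dropped when $\Delta>0$.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Technical Lemmas}

\begin{lemma}
\label{lem-1}
Let $y$ be continuous with $y_{t}\in\Omega$ on $[t_{0},t_{1}]$. Then $j(\cdot)$ is right-continuous and has finitely many jumps there. A jump from $i$ to $j$ at a time $t>t_{0}$ is of one of three types:
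\begin{enumerate}[(I)]
\item $j<i$ and $\Gamma_{j}(y_{t})=0$;
\item $j>i$ and $\Gamma_{i}(y_{t})=s_{i}$;
\item $j>i$ and $\Gamma_{i}(y_{t})<s_{i}$.
\end{enumerate}
Jumps of type (III) from the same index are at least $\delta$ apart.
\end{lemma}

\begin{proof}
By Definition \ref{def-3}(ii) and compactness, $j(\cdot)$ is bounded, so we may treat each index separately. We use the following fact.

$(*)$ If $j$ is ineligible at $t$ and eligible at $t'>t$, then every witness for $t'$ lies in $(t,t']$.

Indeed, an earlier witness would also serve at $t$.

A witness for $t$ remains valid shortly after $t$, because the inequalities in \eqref{eq-elig} and $t^{*}>t-\delta$ are strict. If $j$ is ineligible at $t$, then $\Gamma_{j}(y_{t})>0$, so by $(*)$ it remains ineligible shortly after $t$. This gives right-continuity.

By uniform continuity there is $\zeta\in(0,\delta)$ such that any zero $t^{*}\in[t_{0},t_{1}]$ of $\Gamma_{j}(y_{t})$ makes $j$ eligible on $[t^{*},t^{*}+\zeta]\cap[t_{0},t_{1}]$. By $(*)$, two ineligible times separated by an eligible one are at least $\zeta$ apart. So eligibility changes finitely often.

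If $j<i$, then $j$ is ineligible just before $t$, and $(*)$ forces its witness to be $t$. This is (I). The cases (II) and (III) exhaust $j>i$. In case (III), let $t^{*}$ be a witness for $i$ at a time just before $t$. Then $t^{*}\leq t-\delta$, since otherwise $i$ would be eligible at $t$. By $(*)$, every earlier time at which $i$ is ineligible precedes $t^{*}$. This applies to every earlier jump of type (III) from $i$.
\end{proof}

\begin{lemma}
\label{lem-2}
Let \eqref{eq-sys} be LAC with bound $N$. There are a continuous $V:\C\to[-\infty,\infty]$ and a nondecreasing $\hat{N}:\R\to[0,\infty)$, with $\hat{N}(c)\to N$ as $c\to-\infty$, such that the following hold.
\begin{enumerate}[(i)]
\item $\{V<\infty\}=\mathcal{R}$, $V(0)=-\infty$, and $V$ is finite and locally Lipschitz on $\mathcal{R}\setminus\{0\}$. Moreover, $e^{V(\phi)}\geq\alpha(\|\phi\|)$ for some $\alpha\in\mathcal{K}_{\infty}$.
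\item $V$ is bounded above on bounded subsets of each uniformly steerable set.
\item For $\phi\in\mathcal{R}\setminus\{0\}$ and $\zeta>0$ there are $T>0$ and an input with $|u|\leq\hat{N}(V(\phi))$ whose solution from $\phi$ satisfies $V(x_{T})<V(\phi)-1$, and $V(x_{t})\leq V(\phi)-t+\zeta$ whenever $\zeta\leq t\leq T$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: uniform times near the origin.} Given $\varepsilon>0$, let $r'\leq\varepsilon/2$ be a radius that LAC assigns to $\varepsilon/2$, and let $r\leq r'$ be one that it assigns to $r'$. From $\|\xi\|\leq r$ we reach, at time $\Delta$, the set of histories of norm at most $r'$ with a fixed Lipschitz constant. This set is compact. Each of its elements can be steered into any prescribed open ball about $0$ with $\|x_{t}\|\leq\varepsilon/2$. The same input and time serve a neighborhood of that element, with $\|x_{t}\|\leq\varepsilon$. By a finite subcover, all $\xi$ with $\|\xi\|\leq r$ reach the prescribed ball within a common time, with $\|x_{t}\|\leq\varepsilon$ and $|u|\leq N+\varepsilon$.

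\emph{Step 2: scales.} Choose $\varepsilon_{0}\in(0,1]$ with $\dist(0,\mathbb{D})>2\varepsilon_{0}$. For integers $k\leq0$, let $\varepsilon_{k}:=2^{k}\varepsilon_{0}$, take $r_{k}\leq\varepsilon_{k}$ from Step 1, and put
\[
Q_{k}:=\{\|\phi\|\leq\varepsilon_{k}\},\quad N_{k}:=N+\varepsilon_{k},\quad m_{k}:=r_{k-1}/2.
\]
For $k\geq1$, put $r_{k}:=r_{0}$, $N_{k}:=T_{k}:=k$, $m_{k}:=r_{0}/(2k)$, and
\[
Q_{k}:=\{\phi:\|\phi\|\leq k,\ \min_{\theta}\dist(\phi(\theta),\mathbb{D})\geq r_{0}/k\}.
\]
A \emph{$k$-path} is a solution $z$ on $[0,T]$, $0\leq T\leq T_{k}$, with input bounded by $N_{k}$, $z_{t}\in Q_{k}$, and $\|z_{T}\|\leq r_{k-1}/2$. For $k\leq0$, Step 1 lets us choose $T_{k}$ so that every $\phi$ with $\|\phi\|\leq r_{k}$ starts a $k$-path. The zero solution is always a $k$-path.

Let $L_{k}$ be a Lipschitz constant of $F$ for $\dist(\phi,Q_{k})\leq1$ and $|u|\leq N_{k}$. Define the Lipschitz functional
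\[
\Theta_{k}(\phi):=\inf_{k\text{-paths}}\Big\{T+\frac{T_{k}+1}{m_{k}}e^{L_{k}T}\|\phi-z_{0}\|\Big\}.
\]
Suppose the expression in braces has a value $E<T_{k}+1$ for some path. Apply the input of this path from $\phi$. Gronwall's inequality gives $\|x_{t}-z_{t}\|\leq e^{L_{k}t}\|\phi-z_{0}\|<m_{k}$ on $[0,T]$, so $x$ is safe up to time $T$. Since the remainder of a $k$-path is a $k$-path,
\begin{equation}
\label{eq-theta}
\|x_{T}\|\leq r_{k-1},\qquad \Theta_{k}(x_{t})\leq E-t\ \text{ on }[0,T].
\end{equation}

\emph{Step 3: gluing.} Define $a_{k}$, $k\in\mathbb{Z}$, by $a_{0}=0$ and $a_{k+1}=a_{k}+T_{k}+2$. Put
\[
V_{k}:=a_{k}+\Theta_{k}+(T_{k}+1-\Theta_{k})^{-1}\quad\text{if }\Theta_{k}<T_{k}+1,
\]
and $V_{k}:=\infty$ otherwise. Let $V:=\inf_{k}V_{k}$. Each $V_{k}$ exceeds $a_{k}$, is continuous, and is locally Lipschitz where finite. It is finite only within distance $m_{k}$ of $Q_{k}$, and is at most $a_{k+1}-1$ at the start of any $k$-path.

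Near a nonzero $\phi$, only finitely many $V_{k}$ can therefore lie below a given level. Also $V(\phi)\to-\infty$ as $\phi\to0$. This gives the stated regularity. The sets $\{V\leq c\}$ are bounded and shrink to $\{0\}$ as $c\to-\infty$, which gives $\alpha$. If $V(\phi)<\infty$, then \eqref{eq-theta} and LAC give $\phi\in\mathcal{R}$. Conversely, every $\phi\in\mathcal{R}$ starts a $k$-path for large $k$. One $k$ serves any bounded subset of a uniformly steerable set. This proves (i) and (ii).

Let $\hat{N}(c):=\sup\{N_{k}:a_{k}\leq c\}$. For (iii), take $k$ with $V(\phi)=V_{k}(\phi)$, and a path with $E<\min\{\Theta_{k}(\phi)+\zeta,T_{k}+1\}$. By \eqref{eq-theta}, $x_{T}$ starts a path of index $\min\{k-1,0\}$, so $V(x_{T})\leq a_{k}-1<V(\phi)-1$. The other inequality follows from \eqref{eq-theta}, because $V_{k}$ is a function of $\Theta_{k}$ with slope at least one.
\end{proof}

\subsection{Proof of Theorem \ref{thm-1}}
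\label{app-1}

\emph{Step 1: the margin.} Call a ball $\Ball(\psi,R)\subset\Omega$ with $R\leq1$ \emph{good} if there are $J$ and $\Lambda$ with the following properties. Definition \ref{def-3}(ii) holds on the ball with this $J$, and
\begin{equation}
\label{eq-good}
4\Lambda R\leq\min_{j\leq J}(b_{j}-b_{j+1}).
\end{equation}
Moreover, for each $j\leq J$ such that $B_{j}$ meets the ball, the ball lies in $G_{j}$, the functional $\ell\circ W_{j}$ is $\Lambda$-Lipschitz on it, and
\begin{equation}
\label{eq-pert}
D^{+}W_{j}(\phi;F(\phi,\kappa_{j}(\chi))+d)\leq-(\lambda-\tfrac{\varepsilon}{2})W_{j}(\phi)
\end{equation}
for all $\phi,\chi$ in the ball and $|d|\leq R$. Then $\ell\circ W$ is also $\Lambda$-Lipschitz on the ball.

Every small ball about a point $\psi\in\Omega$ is good. Indeed, it misses those $B_{j}$, $j\leq J$, that do not contain $\psi$. For the other indices, the perturbation changes the derivative in Definition \ref{def-3}(iv) by $O(R)$, while $W_{j}(\psi)>0$. Define
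\[
\rho(\phi):=\tfrac12\sup\{(R-\|\phi-\psi\|)^{+}:\Ball(\psi,R)\text{ is good}\}.
\]
This function is Lipschitz, positive on $\Omega$, and independent of $\delta$. If $\phi\in\Omega$ and $\|\chi-\phi\|\leq\delta\rho(\phi)$, then $\phi$ and $\chi$ lie in a common good ball of radius $R\geq\rho(\phi)$.

\emph{Step 2: decay.} Suppose that $x_{t}\in\Omega$ and that the bounds on $e,d$ in (b) hold on $[t_{0},t_{1}]$. Then $y_{t}\in\Omega$, and Lemma \ref{lem-1} applies. Put
\[
P(t):=\ell(W_{j(t)}(x_{t}))-s_{j(t)}/2,\qquad Z(t):=\ell^{-1}(P(t)).
\]
The map $\ln\circ\,\ell^{-1}$ has derivative $1/(1+Z)\in(0,1)$ at $P$, and $Z\leq W_{j(t)}(x_{t})$. Between jumps $x$ is continuously differentiable, so \eqref{eq-pert} gives
\[
D^{+}\ln Z\leq-(\lambda-\tfrac{\varepsilon}{2})\frac{1+W_{j(t)}(x_{t})}{1+Z}\leq-(\lambda-\tfrac{\varepsilon}{2}).
\]

At a jump from $i$ to $j$, take a good ball containing $x_{t}$ and $y_{t}$ as in Step 1. Then $i,j\leq J$ and $y_{t}\in B_{i}\cap B_{j}$. By continuity, the untruncated gaps at $y_{t}$ equal $\Gamma_{i}(y_{t})$ and $\Gamma_{j}(y_{t})$. Since $\|x_{t}-y_{t}\|\leq\delta R$, \eqref{eq-good} shows that the jump of $P$ is at most
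\[
\Gamma_{j}(y_{t})-\Gamma_{i}(y_{t})+\tfrac12|s_{i}-s_{j}|+\tfrac12(s_{i}-s_{j}).
\]
For type (I), this is at most $0$, because $\Gamma_{j}(y_{t})=0$ and $s_{j}>s_{i}$. For type (II), it is at most $(s_{j}-s_{i})+(s_{i}-s_{j})=0$. For type (III), it is at most $s_{i}$.

Let $s:=\sum_{j}s_{j}\leq\delta\varepsilon/4$. By Lemma \ref{lem-1}, the upward jumps of $\ln Z$ on $[t_{0},t]$ total at most $s(1+(t-t_{0})/\delta)$. Also $\ln Z(t_{0})\leq\ln W(x_{t_{0}})+2s$ by \eqref{eq-good}, and $\ln W(x_{t})\leq\ln Z(t)+s/2$. Hence
\begin{equation}
\label{eq-local}
W(x_{t})\leq e^{\varepsilon}e^{-(\lambda-\varepsilon)(t-t_{0})}W(x_{t_{0}}),\quad t\in[t_{0},t_{1}].
\end{equation}

A solution as in (b) cannot leave the zero history: let $t_{0}$ in \eqref{eq-local} decrease to the time of departure. It cannot leave the open set $\X$ either, since the sublevel sets of $W$ are closed in $\C$. This proves (b).

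\emph{Step 3: well-posedness.} Suppose $y_{t_{0}}\in\Omega$. By Lemma \ref{lem-1}, every continuous continuation keeps the index $j=j(t_{0})$ for a short time. So \eqref{eq-cl} is locally equivalent to
\[
\dot{x}(t)=F(x_{t},\kappa_{j}(x_{t}+e_{t}))+d(t),
\]
which has a unique local solution. Let $e=d=0$. By \eqref{eq-decay} and Definition \ref{def-3}, the state, the input and $\dot{x}$ are bounded. At a finite end time, $x_{t}$ therefore converges to a point of $\X$. If this point is nonzero, the solution continues as above. Otherwise it continues by zero, uniquely by Step 2. Together with \eqref{eq-decay} and Lemma \ref{lem-1}, this proves (a).

\emph{Step 4: constant noise bounds.} Put $\bar{w}:=1+e^{\varepsilon}\max\{a,\max_{\mathcal{Q}}W\}$. Let $M-1$ bound $|F(\phi,u)|$ for $W(\phi)\leq\bar{w}$ and $|u|\leq\sigma(\bar{w}+1)$. Let $\omega$ be a common modulus of continuity for $\mathcal{Q}$. The set
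\[
\mathcal{Q}':=\{\phi\in\X:W(\phi)\leq\bar{w},\ \omega_{\phi}(r)\leq\omega(r)+Mr\ \forall r\}
\]
is compact. Choose $c\in(0,1]$ with $c\leq\rho$ on $\mathcal{Q}'\cap\{W\geq a\}$. Decrease $c$ so that $\phi\in\mathcal{Q}'$ and $\|\chi-\phi\|\leq c$ imply $\chi\in\X$ and $|W(\chi)-W(\phi)|<\min\{1,a/2\}$. None of these choices involves $\delta$.

Let $[0,t_{1}]$ be an interval on which $W(x_{t})\leq\bar{w}$ and $x$ is $M$-Lipschitz. Then $x_{t}\in\mathcal{Q}'$ there. Applying \eqref{eq-local} on the subintervals where $W(x_{t})\geq a$ gives \eqref{eq-pract}. Thus $W(x_{t_{1}})<\bar{w}$ and $W(y_{t_{1}})<\bar{w}+1$. These inequalities persist beyond $t_{1}$, and so does $|\dot{x}|\leq M$. Continuation from $t_{1}=0$ proves (c).

The dead zone does not alter the input when $W(y_{t})\geq a/2$, so the same argument applies with it. If $W(y_{t})\leq a/4$, the index $0$ is selected and is kept for a short time. Otherwise $y_{t}\in\Omega$, and the proof of right-continuity in Lemma \ref{lem-1} applies. Step 3 then gives local existence and uniqueness whenever $y_{t}\in\X$, and the bound on $\dot{x}$ makes the solution global.

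\subsection{Proof of Theorem \ref{thm-2}}
\label{app-2}

Since $\M(\phi)\geq w(\phi(0))$, we have $W(\phi)=\M(\phi)+c_{0}w(\phi(0))$. Hence
\begin{equation}
\label{eq-sand}
e^{-\lambda^{*}\Delta}\|w\circ\phi\|\leq W(\phi)\leq(1+c_{0})\|w\circ\phi\|,
\end{equation}
which gives Definition \ref{def-3}(i). Item (ii) holds because the family is finite. Next,
\[
\ell(W_{j})-\ell(W)\geq W_{j}-W\geq c_{0}(w_{j}-w)(\phi(0)),
\]
so (iii) holds with $b_{j}=c_{0}b/2$ by Definition \ref{def-4}(ii).

Locally, $w$ is a minimum of finitely many $C^{1}$ functions. Thus $W_{j}$, $\mathfrak{a}_{j}$ and $\mathfrak{b}_{j}$ are locally Lipschitz. Formula \eqref{eq-sontag} is analytic in $(\mathfrak{a}_{j},\mathfrak{b}_{j})$ on the set where $\mathfrak{b}_{j}\neq0$ or $\mathfrak{a}_{j}<0$ \cite{Sontag89}. Definition \ref{def-4}(iii) places us in this set, so $\kappa_{j}$ is locally Lipschitz. It also gives $\mathfrak{a}_{j}<\sigma_{0}(\|w\circ\phi\|)|\mathfrak{b}_{j}|$, and therefore
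\begin{equation}
\label{eq-kb}
|\kappa_{j}(\phi)|\leq2\sigma_{0}(\|w\circ\phi\|)+|\mathfrak{b}_{j}(\phi)|.
\end{equation}
On $G_{j}\cap\{W\leq c\}$, the point $\phi(0)$ stays in a compact subset of $O_{j}$, and $g$ is bounded. This yields $\sigma$.

For the decrease condition, put $\bar{\eta}:=\gamma-\lambda^{*}=\eta e^{(\lambda^{*}-\mu)^{+}\Delta}$ and $\M_{j}(\phi):=\max\{\M(\phi),w_{j}(\phi(0))\}$. Along the solution from $\phi\in G_{j}$ under $\kappa_{j}$, at $t=0$,
\begin{equation}
\label{eq-hal}
\dot{w}_{j}\leq-\gamma w_{j}+\bar{\eta}\M(\phi).
\end{equation}
Since $w\leq w_{j}$, for small $t>0$ we have
\[
e^{\lambda^{*}t}\M_{j}(x_{t})\leq\max\Big\{\M(\phi),\max_{0\leq t'\leq t}e^{\lambda^{*}t'}w_{j}(x(t'))\Big\}.
\]
If $w_{j}(\phi(0))<\M(\phi)$, the right side equals $\M(\phi)$ for small $t$. Otherwise \eqref{eq-hal} gives $\dot{w}_{j}\leq-\lambda^{*}w_{j}$ at $t=0$, and the right side is $w_{j}(\phi(0))+o(t)$. In both cases $D^{+}\M_{j}\leq-\lambda^{*}\M_{j}$. Adding $c_{0}$ times \eqref{eq-hal} and using $\gamma\geq\lambda^{*}$ gives
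\[
D^{+}W_{j}\leq-(\lambda^{*}-c_{0}\bar{\eta})W_{j}.
\]
Choose $c_{0}\leq\varepsilon$ with $c_{0}\bar{\eta}\leq\varepsilon$. Then \eqref{eq-raz} follows from \eqref{eq-decay}, \eqref{eq-sand} and $w(x(t))\leq W(x_{t})$.

Finally, suppose an index $j$ is selected along a sequence of records tending to zero. Eligibility gives $W_{j}\leq e^{s_{j}}W\to0$. By Definition \ref{def-4}(ii), $0\in O_{j}$ and $w_{j}(0)=0$, so $\nabla w_{j}(0)=0$. Continuity at the origin now follows from \eqref{eq-kb}.

\subsection{Proof of Theorem \ref{thm-3}}
\label{app-3}

Theorem \ref{thm-1} gives (b)$\Rightarrow$(c). For (c)$\Rightarrow$(a), extend $\xi$ by a constant and use the closed-loop input as an open-loop input. Then $\mathcal{A}\subset\mathcal{R}$, and LAC follows from stability and the boundedness of the controller near zero.

Now assume (a), and take $V$ from Lemma \ref{lem-2}. The set $\X:=\mathcal{R}$ is open. We construct a family on it with rate $1/2$.

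\emph{Step 1: finitely many inputs near each history.} Fix $\psi\in\Omega$. Call an input \emph{allowed} if it is bounded by $\hat{N}(V(\psi)+1)$. Choose $R>0$ so that the closure of $\Ball(\psi,5R)$ lies in $\Omega$, and $V$ is $\Lambda$-Lipschitz there with oscillation at most $1$. On this ball and for allowed input values, let $F$ be bounded by $M$ and $L$-Lipschitz. Decrease $R$ so that $4\Lambda LR\leq1/16$.

The curves $t\mapsto\int_{0}^{t}F(\psi,v(s))ds$ on $[0,1]$, with $v$ allowed, form a totally bounded set in the maximum norm by the Arzel\`a-Ascoli theorem. Allowed piecewise constant inputs are $L^{1}$-dense among allowed inputs. So a finite set $\mathcal{V}$ of them yields a $1/(16\Lambda)$-net of these curves.

Let $\tau>0$ be any number with $\omega_{\psi}(\tau)+M\tau\leq R$. If $x_{0}=\phi$ and $|\dot{x}|\leq M$ on $[0,t]$, then for every $\chi\in\C$,
\begin{equation}
\label{eq-shift}
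\|x_{t}-\chi\|\leq\|\phi-\chi\|+\omega_{\chi}(t)+Mt.
\end{equation}
Thus, under allowed inputs and up to time $\tau$, solutions from $\Ball(\psi,4R)$ stay in $\Ball(\psi,5R)$, and solutions from $\Ball(\psi,R)$ stay in $\Ball(\psi,2R)$.

Let $\phi\in\Ball(\psi,R)$, and apply Lemma \ref{lem-2}(iii) with $\zeta=\tau/8$. The oscillation bound forces $T>\tau$, so $V(x_{\tau})\leq V(\phi)-7\tau/8$. Replace the input $u$ by $v(\cdot/\tau)$, where $v\in\mathcal{V}$ approximates $u(\tau\,\cdot)$ in the net. The solution changes on $[0,\tau]$ by at most $\tau(4LR+1/(16\Lambda))\leq\tau/(8\Lambda)$. For this $v$,
\begin{equation}
\label{eq-desc}
V(x_{\tau})\leq V(\phi)-3\tau/4.
\end{equation}

\emph{Step 2: the members.} Let $v\in\mathcal{V}$, and let $v(\cdot/\tau)$ take the value $u_{l}$ on $[t_{l-1},t_{l})$, where $0=t_{0}<\cdots<t_{p}=\tau$. For $s\in[0,\tau]$ and $\phi\in\Ball(\psi,4R)$, let $x$ solve \eqref{eq-sys} on $[s,\tau]$ with $x_{s}=\phi$ and input $v(\cdot/\tau)$. Define
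\begin{align*}
I(s,\phi):={}&V(x_{\tau})+(\tau-s)/2\\
&+R^{-1}\max_{s\leq t\leq\tau}(\|x_{t}-\psi\|-2R)^{+}.
\end{align*}
This function is continuous, and Lipschitz in $\phi$ uniformly in $s$. Along the same solution,
\begin{equation}
\label{eq-mono}
I(s+t,x_{s+t})\leq I(s,\phi)-t/2.
\end{equation}

Since $\C$ is separable, countably many of the balls $\Ball(\psi_{i},R_{i})$ cover $\Omega$. Choose their horizons $\tau_{i}$ so that $(1+M_{i})\tau_{i}\to0$. Enumerate the triples $j=(i,v,l)$; each $i$ has finitely many. On $\Ball(\psi_{i},4R_{i})$, put $\kappa_{j}:=u_{l}$, $c_{j}:=\tau_{i}/(8p)$, and
\[
Y_{j}(\phi):=\min_{s\in[t_{l-1},t_{l}]}I(s,\phi)+(p-l+1)c_{j}.
\]
Let $Y(\phi)$ be the infimum of the $Y_{j}(\phi)$ that are defined.

By \eqref{eq-desc}, at each $\phi\in\Ball(\psi_{i},R_{i})$ some member with $l=1$ is at most $V(\phi)-\tau_{i}/8$. With the oscillation bound, this gives
\begin{equation}
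\label{eq-YV}
V-1\leq Y<V\quad\text{on }\Omega.
\end{equation}
Outside $\Ball(\psi_{i},3R_{i})$ the penalty in $I$ is at least $1$, so $Y_{j}\geq V+c_{j}$ there. Hence $\min\{Y_{j},V\}$, extended by $V$, is continuous on $\Omega$.

Fix $\chi\in\Omega$. Near $\chi$, one member is at most $V-\zeta$ for some $\zeta>0$. By \eqref{eq-shift}, the continuity of $V$ at $\chi$, and $(1+M_{i})\tau_{i}\to0$, there is a neighborhood of $\chi$ on which all members with large $i$ exceed $V-\zeta$ wherever they are defined. So $Y$ is locally the minimum of finitely many members, and it is continuous.

\emph{Step 3: verification.} Put $W_{j}:=e^{Y_{j}}$ on
\[
G_{j}:=\{\phi\in\Ball(\psi_{i},4R_{i}):Y_{j}(\phi)<Y(\phi)+c_{j}\}.
\]
Then $W=e^{Y}$, and Definition \ref{def-3}(ii) has just been proved. Item (i) follows from \eqref{eq-YV} and Lemma \ref{lem-2}(i). We have $G_{j}\subset\Ball(\psi_{i},3R_{i})$ and $\ell(e^{Y_{j}})-\ell(e^{Y})\geq Y_{j}-Y$. For $b_{j}=c_{j}/2$, the set $B_{j}$ is therefore the part of the closed ball of radius $3R_{i}$ where $\ell(e^{Y_{j}})-\ell(e^{Y})\leq b_{j}$. This proves (iii).

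Let $\phi\in G_{j}$, and let $s$ attain the minimum in $Y_{j}(\phi)$. Suppose $s=t_{l}$. If $l<p$, the member $(i,v,l+1)$ is at most $Y_{j}(\phi)-c_{j}<Y(\phi)$, which is impossible. If $l=p$, then $Y_{j}(\phi)\geq V(\phi)+c_{j}>Y(\phi)+c_{j}$, which is also impossible. So $s<t_{l}$. By \eqref{eq-mono}, the constant input $u_{l}$ gives $Y_{j}(x_{t})\leq Y_{j}(\phi)-t/2$ for small $t$. This is the decrease condition with $\lambda=1/2$. Also
\[
|\kappa_{j}|\leq\hat{N}(V(\psi_{i})+1)\leq\hat{N}(\ln W(\phi)+3),
\]
which completes (iv). When $N=0$, this bound gives continuity at the origin.

Finally, $W$ is continuous at $0$, and by Lemma \ref{lem-2}(ii) it is bounded on bounded subsets of a uniformly steerable set $\mathcal{E}$. So $W(\xi)\leq\bar{\alpha}(\|\xi\|)$ on $\mathcal{E}$ for some $\bar{\alpha}\in\mathcal{K}_{\infty}$. The $\mathcal{KL}$ estimate follows from \eqref{eq-decay}.

\subsection{Proof of Theorem \ref{thm-4}}
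\label{app-4}

For (b), take the family of Theorem \ref{thm-3}. Apply Theorem \ref{thm-1}(c) with the dead zone, $\mathcal{Q}=\Sigma$, $\delta=h$ and $a=e^{-\varepsilon}\alpha(|o|/2)$. Then \eqref{eq-pract} gives \eqref{eq-task} for all large $R,T$, independently of $h$.

For (a), it suffices to treat $h\in(0,1]$, since $\nu^{*}$ is nondecreasing. We construct noisy solutions that depend almost continuously on the initial point. Compose $F$ with the radial retraction of $\C$ onto the closed ball of radius $R+1$. The modified map is bounded by some $M$ and is $L$-Lipschitz in $\phi$, uniformly in $u\in\mathbb{U}$. Fix any controller with window $h$, possibly time-varying, and let $K:=\lceil T/h\rceil$.

\emph{Step 1: prescribed measurements.} Given $q=(q_{0},\ldots,q_{K})$ with $q_{k}\in\R^{n}$, let $y^{q}$ equal $q_{0}$ for $t\leq0$ and interpolate linearly between the values $y^{q}(kh)=q_{k}$. Feed $y^{q}$ to the controller. Let $x^{q}$ be the response of the modified plant to the resulting input, from the constant history $q_{0}$. On $[0,kh]$, $x^{q}$ depends only on $q_{0},\ldots,q_{k}$.

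Changing one entry of $q$ changes the input only on an interval of length at most $3h$. By Gronwall's inequality, an arbitrary change of one $q_{k}$ with $k\geq1$, or a change of $q_{0}$ by at most $h$, moves $x^{q}$ uniformly by at most $C_{1}h$, where $C_{1}:=(6M+1)e^{L(T+1)}$. Put $C_{2}:=(n+1)C_{1}$.

\emph{Step 2: choice of the measurements.} For $p\in\Sigma$, set $q_{0}(p):=p$. We choose pairwise disjoint finite sets $A_{1},\ldots,A_{K}\subset\R$ and maps $q_{k}:\Sigma\to\R^{n}$ inductively. The map $q_{k}$ will be constant on each half-open cell of the grid formed by the hyperplanes $\{p_{i}=c\}$, $1\leq i\leq n$, $c\in A_{k}$.

Suppose this has been done up to $k$. Each coordinate of a point belongs to at most one of $A_{1},\ldots,A_{k}$. Thus every point of $\Sigma$ has a neighborhood of diameter at most $h$ on which all but at most $n$ of $q_{1},\ldots,q_{k}$ are constant. For $p,p'$ in such a neighborhood, Step 1 gives
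\begin{equation}
\label{eq-osc}
|x^{q(p)}(t)-x^{q(p')}(t)|\leq C_{2}h,\qquad t\in[0,kh].
\end{equation}
By the Lebesgue number lemma, we can choose $A_{k+1}$, disjoint from the earlier sets, so fine that the part of $\Sigma$ in each cell lies in one such neighborhood. In each cell meeting $\Sigma$, pick $p'\in\Sigma$ and let $q_{k+1}$ equal $x^{q(p')}(kh)$ on that cell. Then
\[
|q_{k+1}(p)-x^{q(p)}(kh)|\leq C_{2}h\qquad\forall p\in\Sigma.
\]
When the induction ends, the continuous signal $e:=y^{q(p)}-x^{q(p)}$ satisfies $|e(t)|\leq Ch$ for $t\leq Kh$, with $C:=C_{2}+2M$.

\emph{Step 3: the contradiction.} Suppose the controller tolerates noise $Ch$. Each $x^{q(p)}$ solves the original loop \eqref{eq-cl} until its norm reaches $R+1$. By \eqref{eq-task} this does not happen on $[0,T]$, so $x^{q(p)}$ satisfies \eqref{eq-task}.

Take a finite partition of unity $\{\pi_{a}\}$ on $\Sigma$, subordinate to neighborhoods on which \eqref{eq-osc} holds with $k=K$. Pick a point $p_{a}$ in each neighborhood. The map
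\[
\Psi(p,t):=\sum_{a}\pi_{a}(p)\,x^{q(p_{a})}(t)
\]
is continuous on $\Sigma\times[0,T]$ and lies within $C_{2}h$ of $x^{q(p)}(t)$.

Choose $h_{0}\leq1$ with $C_{2}h_{0}<\min\{r_{o},|o|/2\}$, and let $h\leq h_{0}$. Then $\Psi$ avoids $o$, and $\Psi(\cdot,0)$ is linearly homotopic to the inclusion of $\Sigma$ in $\R^{n}\setminus\{o\}$. But $\Psi(\cdot,T)$ takes values in $\Ball(0,|o|)$, which is convex and excludes $o$. The inclusion would thus be null-homotopic, which is false. Hence $\nu^{*}(h)\leq Ch$.

\end{document}
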